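\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf A Short Proof of the Moment Correspondence for\\ Distributional Control of Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional control of ensemble systems, as formulated by Li and Zhang, relies on a moment correspondence. On a locally compact Polish space $N$, taking moments against a sequence with dense span in $C_0(N)$ is a homeomorphism from the probability measures onto their moment sequences. In this paper, we derive this theorem from a single identity, which expresses the integral of a bounded continuous function as a supremum of affine functions of finitely many moments. The proof needs no representation theorem, tightness estimate, or compactness of a space of measures. We also give short proofs of the two accompanying theorems, with the hypotheses used in their original proofs made explicit. Ensemble controllability implies pattern controllability when the output function is continuous with dense range, the state metric controls convergence in measure, and the laws of states approximate all finitely supported laws. Truncated moment systems converge uniformly under a Lipschitz condition in a weighted $\ell^1$ norm.
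\end{abstract}

\section{Introduction}
An ensemble system is a family of dynamical systems that differ in a parameter and receive one common input \cite{LK09}. When the members cannot be observed separately, a measurement reveals only the distribution of their outputs. Li and Zhang \cite{LZ25} take this distribution as the object to be controlled and describe it by its moments with respect to a basis of $C_0(N)$, where the output space $N$ is locally compact and Polish. Their method rests on the \emph{moment correspondence}: the moments determine the measure, and the resulting bijection is a homeomorphism for the weak and product topologies \cite[Theorem~2, Corollary~1, Theorem~4]{LZ25}. This is the result of the section that they designate as their main theoretical development, and we refer to it as the main theorem.

Moments had been used earlier in ensemble control to study controllability, feedback, and computation \cite{ZA16,NZL20,NCZL24}. The correspondence itself is classical, and on a compact interval it belongs to the Hausdorff moment problem \cite{H23}. Its usual proof has two stages. Convergence of moments is first extended to convergence against all of $C_0(N)$, called vague convergence, which is then upgraded to weak convergence. In \cite{LZ25}, the first stage uses series expansions, and the second uses inner regularity, a compactly supported cutoff, and a three-term estimate. Metrizability of the weak topology then yields the homeomorphism. A concise treatment for kernel embeddings \cite{SBSM23} has the same two stages, using equicontinuity for the first and quoting \cite[Corollary~2.4.3]{BCR84} for the second. Another standard route adds a point at infinity to $N$ and invokes weak compactness of the probability measures on a compact space.

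In this paper, we replace both stages by one identity. For each continuous $f:N\to[0,1]$, we construct affine functions $A_n$, each involving finitely many moments, such that
\[
\int_N f\,d\mu=\sup_n A_n(\text{moments of }\mu)
\]
for every probability measure $\mu$. The identity shows that the integral is a function of the moments, which gives injectivity. It also shows that this function is lower semicontinuous, and applying it to $1-f$ gives continuity. The only results needed from measure theory are monotone convergence and the fact that a probability measure is determined by its values on open sets.

Bounding an integral by means of minorants is an old idea, going back to Chebyshev and Markov. The closest argument that we know is the one-sided criterion for weak convergence in \cite[Section~5.1]{AGS05}, from which we take the device of approximating both a function and its negative from below. Our contribution is to build the minorants directly from the functions defining the moments, independently of $\mu$. This removes the construction of compactly supported cutoffs and the passage through vague convergence, and it lets one computation serve for both injectivity and continuity. The saving over that criterion is modest, and we claim no new principle of weak convergence.

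The rest of the paper is arranged so that Theorems~\ref{thm:pattern}--\ref{thm:trunc} correspond to the theorems with the same numbers in \cite{LZ25}. Section~\ref{sec:pattern} introduces output measures and treats pattern controllability. Section~\ref{sec:moment} proves the main theorem and needs only the notation of Section~\ref{sec:output}. Section~\ref{sec:trunc} treats truncation under a Lipschitz condition and shows by example that this condition cannot simply be dropped. The three proofs are independent, and none uses a result of \cite{LZ25}.

\section{Output Measures and Pattern Control}
\label{sec:pattern}
In this section, we fix the setting and pass from the control of states to the control of output measures.

\subsection{Ensemble Systems and Their Output Measures}
\label{sec:output}
Let $(N,\rho)$ be a Polish metric space, and let $\cP(N)$ be its set of Borel probability measures. We write $\pair{f}{\mu}=\int_N f\,d\mu$. The \emph{weak topology} on $\cP(N)$ is the coarsest topology for which $\mu\mapsto\pair{f}{\mu}$ is continuous for every bounded continuous $f$. By an affine rescaling, it suffices to consider $f$ with values in $[0,1]$.

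Let $\Omega\subset\mathbb{R}^d$ be compact and carry a Borel probability measure $\lambda$. Consider the ensemble system
\[
\Sigma:\qquad \frac{d}{dt}x(t,\beta)=F(x(t,\beta),\beta,u(t)),\qquad \beta\in\Omega,
\]
on a manifold $M$. Its states $x(t,\cdot)$ lie in a space $\cF$ of Borel maps $\Omega\to M$ with a metric $d_F$. Given a Borel output function $h:M\to N$, the \emph{output measure} of $x\in\cF$ is the pushforward $\Lambda(x)=(h\circ x)_\#\lambda$. We denote by $\cR(x_0)$ the set of states reachable from $x_0$ in finite time with measurable inputs.

\begin{Def}[Ensemble and pattern controllability]
The system $\Sigma$ is \emph{ensemble controllable} if $\cR(x_0)$ is dense in $\cF$ for every $x_0\in\cF$. It is \emph{pattern controllable} if $\Lambda(\cR(x_0))$ is weakly dense in $\cP(N)$ for every $x_0\in\cF$.
\end{Def}

\subsection{From Ensemble Controllability to Pattern Controllability}
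The argument in \cite{LZ25} takes $d_F$ to be the metric of convergence in measure, and it uses that every probability measure on $M$ is the law $x_\#\lambda$ of a state. We need only the following weaker properties.
\begin{itemize}
\item[(H1)] Convergence in $d_F$ implies convergence in $\lambda$-measure.
\item[(H2)] Every finitely supported probability measure on $M$ lies in the weak closure of $\{x_\#\lambda:x\in\cF\}$.
\end{itemize}

\begin{rem}\rm
Suppose that $\lambda$ is nonatomic, as a volume measure in positive dimension is. By Sierpi\'nski's theorem \cite{S22}, each Borel set $B$ has Borel subsets of every measure in $[0,\lambda(B)]$. Any probability measure $\sum_{i=1}^r c_i\delta_{a_i}$ is therefore the law of a step map, equal to $a_i$ on a set of measure $c_i$. Hence (H1) and (H2) hold for the space of all Borel maps with convergence in measure, and for $L^p(\Omega,\mathbb{R}^n)$. They also hold for $C(\Omega,\mathbb{R}^n)$ with the uniform metric, since this space is dense in $L^1$. Some condition like (H2) is unavoidable: if $\Omega$ is a single point, every output measure is a point mass.
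\end{rem}

\begin{thm}
\label{thm:pattern}
Assume {\rm(H1)} and {\rm(H2)}, and let $h$ be continuous with dense range, for instance continuous and surjective. If $\Sigma$ is ensemble controllable, then it is pattern controllable.
\end{thm}
\begin{proof}
Fix $x_0$, and let $S$ be the weak closure of $\Lambda(\cR(x_0))$. By (H1), each $x\in\cF$ is a limit of reachable states in measure, and hence almost everywhere along a subsequence. Bounded convergence gives $\Lambda(x)\in S$. The map $h_\#$ is weakly continuous because $\pair{f}{h_\#\nu}=\int_M f\circ h\,d\nu$. By (H2), $S$ thus contains every probability measure supported on finitely many points of $h(M)$.

Choose $z_1,z_2,\ldots\in h(M)$ dense in $N$, and let $r_n(y)$ be the first of $z_1,\ldots,z_n$ nearest to $y$. The maps $r_n$ are Borel, and $r_n(y)\to y$ for all $y$. For any $\mu\in\cP(N)$, the measures $(r_n)_\#\mu$ lie in $S$ and tend to $\mu$ by bounded convergence. Hence $\mu\in S$.
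\end{proof}

The last step is the standard approximation by finitely supported measures. Using it here means that only finitely many points have to be lifted through $h$, whereas \cite{LZ25} lifts an arbitrary measure and then applies Skorokhod's representation theorem.

\section{The Moment Correspondence}
\label{sec:moment}
In this section, we prove the main theorem. The space $N$ is now assumed to be locally compact.

\subsection{Moments of Output Measures}
Let $C_0(N)$ be the space of continuous real functions vanishing at infinity, with the supremum norm. Fix a sequence $\psi_0,\psi_1,\ldots\in C_0(N)$ whose linear span is dense. The \emph{moment transform} is
\[
\cK\mu=\big(\pair{\psi_k}{\mu}\big)_{k\geq0},\qquad\mu\in\cP(N),
\]
and its range $\cM(N)\subset\mathbb{R}^{\mathbb{N}}$ carries the product topology.

Local compactness enters only through the fact that \emph{the $\psi_k$ have no common zero}. Indeed, given $y\in N$, the function $\max\{0,r-\rho(y,\cdot)\}$ belongs to $C_0(N)$ for small $r>0$, and it is not a uniform limit of functions vanishing at $y$.

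\subsection{Recovering a Measure from Its Moments}

\begin{thm}[Moment correspondence]
\label{thm:main}
Let $N$ be a locally compact Polish space, and let $(\psi_k)_{k\ge0}$ have dense span in $C_0(N)$. Then $\cK:\cP(N)\to\cM(N)$ is a bijection and a homeomorphism. In particular, for $\mu_j,\mu\in\cP(N)$, we have $\mu_j\to\mu$ weakly if and only if each moment of $\mu_j$ converges to the corresponding moment of $\mu$.
\end{thm}
\begin{proof}
Let $f:N\to[0,1]$ be continuous. The functions
\[
g_n=\min\big\{f,\ n(|\psi_0|+\cdots+|\psi_n|)\big\},\qquad n\geq1,
\]
belong to $C_0(N)$, and they increase to $f$ because the $\psi_k$ have no common zero. Choose a finite sum $p_n=\sum_k a_{nk}\psi_k$ with $\|p_n-g_n\|_\infty\leq1/n$, so that $g_n-2/n\leq p_n-1/n\leq f$. Integration and monotone convergence give, for every $\mu\in\cP(N)$ with moments $m=\cK\mu$,
\begin{equation}
\label{eq:identity}
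\pair{f}{\mu}=\sup_{n\geq1}\Big(\sum_k a_{nk}m_k-\frac1n\Big).
\end{equation}

Thus $m$ determines $\pair{f}{\mu}$ for every such $f$. Taking $f=\min\{1,j\rho(\cdot,C)\}$ for a nonempty closed set $C$ and letting $j\to\infty$, we see that $m$ determines $\mu$ on open sets, and hence on all Borel sets. So $\cK$ is a bijection.

By \eqref{eq:identity}, the function $m\mapsto\pair{f}{\cK^{-1}m}$ is a supremum of continuous functions and is therefore lower semicontinuous. The same holds with $1-f$ in place of $f$, so it is also upper semicontinuous. Hence $\cK^{-1}$ is continuous. Finally, $\cK$ is continuous because each $\psi_k$ is bounded and continuous.
\end{proof}

\begin{rem}\rm
Every basis of $C_0(N)$ has dense span, so Theorem~\ref{thm:main} contains Theorem~2, Corollary~1, and Theorem~4 of \cite{LZ25}. The proof given there expands each function in $C_0(N)$ as a series $\sum_k a_k\psi_k$. No such expansion is needed above. This matters for the monomials on $[0,1]$, which have dense span although only functions analytic on $(0,1)$ can be expanded in them.
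\end{rem}

\section{Truncation in Optimal Distributional Control}
\label{sec:trunc}
In moment coordinates, steering an output measure becomes a tracking problem for an infinite system of differential equations. In this section, we estimate the error made by keeping finitely many of them.

\subsection{Convergence of Truncated Moment Systems}
Let $X$ be the space of sequences with finite norm $\|a\|=\sum_{k\ge0}2^{-k}|a_k|$. This norm induces the metric $d_{\cM}$ of \cite{LZ25}. Let $P_q$ set all coordinates of index $k>q$ to zero. For a given input $u$, the moment system and its truncation are
\begin{align}
\frac{d}{dt}m(t)&=\bar F(t,m(t),u(t)),\label{eq:full}\\
\frac{d}{dt}\widehat m^q(t)&=P_q\bar F(t,\widehat m^q(t),u(t)),\qquad \widehat m^q(0)=P_qm(0).\label{eq:trunc}
\end{align}
A \emph{trajectory} is a continuous curve $[0,1]\to X$ that satisfies the integral form of its equation in each coordinate. We assume that
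\begin{equation}
\label{eq:lip}
\|\bar F(t,a,u(t))-\bar F(t,b,u(t))\|\leq L\|a-b\|
\end{equation}
for almost every $t$ and all $a,b$ in a set containing the trajectories of \eqref{eq:full} and \eqref{eq:trunc} for all $q$. The statement of \cite[Theorem~3]{LZ25} mentions no Lipschitz condition, but its proof uses one Lipschitz constant $L_0$ for all the coordinates $\bar F_k$. That assumption implies \eqref{eq:lip} with $L=2L_0$.

\begin{thm}
\label{thm:trunc}
Let $m$ and $\widehat m^q$, $q\geq0$, be trajectories of \eqref{eq:full} and \eqref{eq:trunc}, and assume \eqref{eq:lip}. With $\tau_q=\max_{t\in[0,1]}\|m(t)-P_qm(t)\|$, we have
\[
\max_{t\in[0,1]}\|\widehat m^q(t)-m(t)\|\leq e^L\tau_q\longrightarrow0\qquad\text{as }q\to\infty.
\]
\end{thm}
\begin{proof}
Put $E(t)=\|\widehat m^q(t)-m(t)\|$. The coordinates $k>q$ contribute at most $\tau_q$ to $E(t)$. For $k\leq q$, the initial values agree, so subtracting the integral equations and using \eqref{eq:lip} yields
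\[
E(t)\leq\tau_q+L\int_0^tE(s)\,ds.
\]
Gr\"onwall's inequality gives $E(t)\leq e^{Lt}\tau_q$. The continuous functions $t\mapsto\|m(t)-P_qm(t)\|$ decrease to zero on $[0,1]$ as $q\to\infty$, so $\tau_q\to0$ by Dini's theorem.
\end{proof}

This is the usual error estimate for Galerkin approximation. For linear Legendre-moment systems, convergence of truncations was proved by semigroup methods in \cite[Theorem~3.1]{NCZL24}.

The estimate also gives a version of \cite[Corollary~2]{LZ25} with a rate, under normalization and uniformity assumptions that are not stated there. For a continuous reference curve $m^*:[0,1]\to\cM(N)$, define the tracking costs
\[
J(u)=\int_0^1\|m^*(t)-m(t)\|\,dt,\qquad
J_q(u)=\int_0^1\|P_qm^*(t)-\widehat m^q(t)\|\,dt.
\]

\begin{cor}
Suppose that $\|\psi_k\|_\infty\leq1$ for all $k$, and fix $m(0)$. Let $U$ be a nonempty set of inputs for which the trajectories exist, $m$ stays in $\cM(N)$, and \eqref{eq:lip} holds with a common $L$. Then $|\inf_UJ_q-\inf_UJ|\leq(1+e^L)2^{-q}$.
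\end{cor}
\begin{proof}
Every $a\in\cM(N)$ has $|a_k|\leq1$, so $\|a-P_qa\|\leq2^{-q}$. Theorem~\ref{thm:trunc} and the triangle inequality give $|J_q(u)-J(u)|\leq(1+e^L)2^{-q}$ for all $u\in U$. Now take infima.
\end{proof}

\subsection{Examples}
Two examples explain the form of Theorem~\ref{thm:trunc}. In both, $\Omega=N=[0,1]$, $M=\mathbb{R}$, $\lambda$ is Lebesgue measure, and $\psi_k(y)=y^k$.

\begin{ex}[The tail matters at all times]\rm
Take $\dot x=1$, $x(0,\beta)=\beta-1$, and $h=\mathbf{1}_{[0,\infty)}$. The output measure is $(1-t)\delta_0+t\delta_1$. Its moment sequence $m(t)=(1,t,t,\ldots)$ solves \eqref{eq:full} with the constant field $\bar F=(0,1,1,\ldots)$. Here $L=0$ and the truncation error is $2^{-q}t$, so the bound in Theorem~\ref{thm:trunc} is attained. The initial error is zero. Thus the bound by a multiple of the initial error, which appears in the proof of \cite[Theorem~3]{LZ25}, has to be replaced by one involving the tail at later times.
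\end{ex}

\begin{ex}[Divergence without the Lipschitz condition]\rm
Take $\dot x=-x^2$ and $x(0,\beta)=1$, and let $h$ be the nearest-point projection onto $[0,1]$. Then $m_k(t)=(1+t)^{-k}$ solves \eqref{eq:full} with $\bar F_k(a)=-ka_{k+1}$. For $q\geq1$, repeated differentiation of \eqref{eq:trunc} shows that $\widehat m^q_1$ is a polynomial of degree $q-1$ whose $j$th derivative at zero is $(-1)^jj!$ for $j<q$. Hence
\[
\widehat m^q_1(t)=\sum_{j=0}^{q-1}(-t)^j.
\]
At $t=1$ this equals $0$ or $1$, while $m_1(1)=1/2$. Therefore $\|\widehat m^q(1)-m(1)\|\geq1/4$ for every $q\geq1$. This reflects the known fact that truncated Carleman linearizations may converge only on a bounded time interval; see \cite{FP17} for error bounds on such intervals.
\end{ex}

\section{Conclusion}
On a locally compact Polish output space, the moment correspondence follows from the identity \eqref{eq:identity}, applied to $f$ and to $1-f$. The accompanying theorems also have direct proofs. Under (H1) and (H2), and for a continuous output function with dense range, pattern controllability reduces to reaching finitely supported measures approximately. Under the Lipschitz condition \eqref{eq:lip}, the truncation error is bounded by a constant times the tail of the exact trajectory. That condition can fail for simple nonlinear ensembles, so it has to be checked in each application.

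\end{document}
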